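# A Universal Probability Assignment for Changing Decision Problems, at All but a Few Time Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a probability learned from an individual sequence be trusted on decision problems that change every day, and that the forecaster never sees? In the worst case it cannot, because the problems may be timed to the forecaster's errors. This paper shows that such timing is rare. For an alphabet of size $K$ there is one randomized probability assignment with the following property. Take any sequence, any list of problems with losses in $[0,1]$ and at most $N$ strategies each, and any competing strategy for each problem. Then the expected regret after $n$ steps exceeds $\epsilon n$ at only $O(KN\epsilon^{-2}\log^6 n)$ of $n$ consecutive time offsets between the list and the sequence. It follows that the regret is $O(\sqrt{nKN}\log^3 n)$ for every stationary stream of such problems and competitors, with no mixing assumption. The exponents of $n$ and $K$ are optimal, and so is that of $N$ when $K\ge24$. With a larger dither, the assignment is Hannan-consistent for stationary streams of bounded problems with arbitrary compact strategy sets. The construction is not claimed to be computationally efficient.

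## I. Introduction

A forecaster observes an individual sequence $x_1,x_2,\ldots$ over a finite alphabet $\mathcal X$ of size $K\ge2$, and announces a distribution $P_t$ before each $x_t$. A decision maker treats $P_t$ as true and picks the strategy of least expected loss. Lomnitz and Feder [1] proved that one randomized assignment, "Follow the Perturbed Frequency" (FPF), makes this behavior Hannan-consistent for every bounded loss function. The question was later posed again under the name U-calibration [2]. The optimal regret after $n$ steps is of order $\sqrt{nK}$ [3], and a single assignment is now known to come within a factor $O(K\log n)$ of the minimax regret of every proper loss [4].

In these results the decision maker solves the same problem every day. Lomnitz and Feder count this as a limitation of their justification of probability, since people carry what they have learned over to *new* problems.

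Frequencies do not survive this change. Let $x_t=t\bmod2$. On every second day offer two strategies, with losses $(0,\frac13)$ and $(\frac23,0)$ on the states $(0,1)$, and on the other days put nothing at stake. An assignment that approaches the empirical frequency $(\frac12,\frac12)$ leads to the first strategy. If the offers fall on the days with $x_t=1$, the total loss is about $n/6$, whereas someone who always believes in the state $1$ loses nothing.

In the worst case every other assignment fails too. Guesses of fair coins are wrong half the time. Hence, for some binary sequence and some symbol, the expected number of wrong guesses on that symbol is at least $n/4$. Posing the guessing problem only on the days when that symbol occurs gives regret at least $n/4$.

Both examples depend on timing, which suggests the following question. Write down a list of problems, and a competing strategy for each, with full knowledge of the sequence and of the forecaster. Now slide the list along the sequence. At how many of $n$ consecutive offsets can the competitors win by a linear margin?

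It is shown here that, for a suitable assignment and for bounded problems with a bounded number of strategies, the answer is a power of $\log n$. More precisely, the squares of the positive normalized regrets, summed over all $n$ offsets, are bounded by a power of $\log n$. The bound resembles Bessel's inequality, with the shifts of the forecaster's errors in the role of the orthogonal vectors. It implies that one assignment serves all stationary streams of such problems, at a rate that does not depend on the law of the stream.

Section II defines the problem and relates it to earlier work. Section III states the results, Section IV discusses their interpretation, and Section V contains the proofs.

## II. Problem statement and discussion

We identify a strategy with its vector of losses. A *problem* is a nonempty compact set $A\subset[0,1]^K$, and a strategy $b\in A$ loses $b(x)$ in state $x$. The response $b_A(p)$ to a distribution $p$ is the lexicographically first minimizer of $\langle b,p\rangle$ over $A$. The same definition applies to unnormalized $p$.

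A *reference* for $A$ is a finite-state predictor [5] with at most $S$ states and outputs in $A$. Its state evolves by $z_1=1$, $z_{t+1}=g(z_t,x_t)$, and at time $t$ it recommends $\beta(z_t)\in A$. For $S=1$ it is simply a strategy.

A *schedule* is a list of problems $A_1,A_2,\ldots$, each with its own reference. Let $b^*_{s,t}\in A_s$ be the recommendation of the $s$-th reference at time $t$. The schedule may depend on the entire sequence. The forecaster sees only $x_1^{t-1}$, and is told neither the schedule nor $n$.

At *offset* $\tau\ge0$, the decision maker faces $A_{t+\tau}$ at time $t$. The regret, averaged over the forecaster's randomization, is

$$R_n(\tau)=\sum_{t=1}^n \mathbb E\big[b_{A_{t+\tau}}(P_t)(x_t)\big]-\sum_{t=1}^n b^*_{t+\tau,t}(x_t).$$

Our main quantity is

$$\mathcal R_n=\Big(\frac1n\sum_{\tau=0}^{n-1}R_n(\tau)_+^2\Big)^{1/2},\qquad a_+=\max(a,0).\tag{1}$$

Because of the positive part, gains at one offset cannot hide losses at another. At most $\mathcal R_n^2/(\epsilon^2n)$ of these offsets have $R_n(\tau)\ge\epsilon n$. For a constant schedule with $S=1$, all offsets coincide and the setting of [1] is recovered.

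We also compare with the best fixed probability in hindsight, chosen separately at each offset:

$$R^*_n(\tau)=\sum_{t=1}^n \mathbb E\big[b_{A_{t+\tau}}(P_t)(x_t)\big]-\inf_p\sum_{t=1}^n b_{A_{t+\tau}}(p)(x_t).$$

Suppose that the sequence is fixed and the schedule is a stationary random process. Then the law of $R_n(\tau)$ does not depend on $\tau$, and likewise for $R^*_n(\tau)$. Therefore

$$\mathbb E\,R_n(0)_+^2=\mathbb E\,\mathcal R_n^2,\qquad \mathbb E\,R^*_n(0)_+=\mathbb E\,\frac1n\sum_{\tau=0}^{n-1}R^*_n(\tau)_+ .\tag{2}$$

Conversely, repeat the first $2n$ entries of an individual schedule periodically, with a uniformly random phase. This gives a stationary schedule with $\mathbb E R_n(0)_+^2\ge\mathcal R_n^2/2$. The individual and stationary formulations are thus equivalent up to a constant.

The closest earlier results require the forecaster to know what will be tested. Forecasts can be calibrated along any countable family of subsequences specified in advance [6]. Omniprediction [7], [8], [9] serves many losses against references that depend on a context, but the forecaster sees the context and knows the reference class. Vovk [10] competes with stationary prediction strategies, with a known loss and visible inputs. Here there are exponentially many unseen schedules of length $n$, and some of them do defeat the forecaster.

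One ingredient is classical in ergodic theory: a sequence with uniformly small Fourier coefficients has small correlation with every bounded stationary process (see [11] for the origins of this idea). We use it for binary alphabets. For larger alphabets the main difficulty is that the response depends nonlinearly on both the forecast and the problem.

To overcome this we follow the sampling and chaining method of Krahmer, Mendelson and Rauhut [12]. Their theorem, like its extension to dependent vectors in [13], concerns a fixed family of matrices. Our matrices depend on the forecasts, so the required bound is proved directly, using an online projection in the spirit of Karnin and Liberty [14].

## III. Main results

Fix $\alpha\in(0,1]$. The assignment is

$$P_t(x)=\frac{t^\alpha q_t(x)+u_t(x)}{t^\alpha+\sum_{x'}u_t(x')},\tag{3}$$

where the $u_t(x)$ are independent and uniform on $[0,1]$. The dither has the same form as in FPF. The empirical frequency is replaced by a distribution $q_t$, a deterministic function of $x_1^{t-1}$ constructed in Section V.

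Throughout, $n\ge2$. The letters $C,c$ denote positive absolute constants, and $C_K,c_K$ may depend on $K$.

**Theorem 1.** *Fix any sequence. Let the schedule be any stationary process, independent of the dither, whose references have at most $S$ states. Its law may depend on the sequence.*

1. *For $\alpha=1/(2K+2)$, the assignment (3) is Hannan-consistent: almost surely, the realized regret against the references, divided by $n$, has upper limit at most $0$.*
2. *Suppose that $K=2$, or that the problems have a bounded number of strategies. Then the same holds for $\alpha=1$, both against the references and against the best fixed probability in hindsight.*

Theorem 1 follows from the next two theorems, which assume no stationarity. By (2), their bounds also hold uniformly over the stationary schedules with the stated $N$ and $S$.

**Theorem 2.** *The following bounds hold for every sequence, every $n$ and every schedule whose references have at most $S$ states.*

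1. *If $\alpha=1$ and each problem has at most $N$ strategies, then*
$$\mathcal R_n\le C\sqrt{nK(N+S)}\,\log^3n .$$
*In particular, at most $CK(N+S)\epsilon^{-2}\log^6n$ offsets $\tau<n$ have $R_n(\tau)\ge\epsilon n$.*
2. *If $\alpha=1$ and $K=2$, then $\mathcal R_n\le C\sqrt{nS}\log^3n$ for arbitrary problems. For $S=1$ this improves to $C\sqrt n\log^{3/2}n$.*
3. *If $\alpha=1/(2K+2)$, then for arbitrary problems*
$$\mathcal R_n\le C_K\big(n^{1-1/(2K+2)}+\sqrt{nS}\big)\log^3n .$$

The assignment does not depend on $N$ or $S$.

**Theorem 3.** *Let $\alpha=1$. For every sequence, every $n$ and every schedule,*

$$\frac1n\sum_{\tau=0}^{n-1}R^*_n(\tau)_+\le\begin{cases}C\sqrt n\log^{3/2}n&\text{if }K=2,\\[2pt] C\,n^{3/4}\sqrt{KN\log n}&\text{if each problem has at most }N\text{ strategies.}\end{cases}$$

The last theorem gives the converses.

**Theorem 4.** *Consider any sequential probability assignment, randomized or not, and schedules with $S=1$.*

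1. *For $K=2$ and large $n$, some sequence and some schedule have $\mathcal R_n\ge c\sqrt{n\log n}$, even with every problem equal to the 0-1 loss.*
2. *For $K\ge8$ and $n\ge K^2$, some sequence and some schedule with $N=2$ have $\mathcal R_n\ge\sqrt{nK}/16$.*
3. *Let $K\ge3$, $j=\lfloor K/3\rfloor$ and $n=B^j$ for an integer $B\ge2$. Suppose that $\mathcal R_n\le c_Kn^{1-7/(2j)}$ for all sequences and all schedules with $N=2$. Then $\mathcal R_n\ge n/1024$ for some sequence and some constant schedule with $N\le n+1$.*

Parts 1 and 2 show that the first bound of Theorem 2 has the right dependence on $n$ and $K$, up to logarithms. They also show that some logarithm is necessary, although none is needed for a constant schedule.

For $K\ge24$ the exponent $1-7/(2j)$ exceeds $\frac12$. Part 3 then shows that $\sqrt N$ cannot be replaced by a smaller power of $N$. It also shows that no single assignment satisfies both the first and the third bound of Theorem 2, which explains the two values of $\alpha$. For unrestricted problems, the optimal exponent of $n$ is $1-\Theta(1/K)$ as $K$ grows.

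We do not know whether the exponent $3/4$ in Theorem 3 can be lowered for general $K$.

## IV. Implications on the understanding of probability

### A. Where regularity is needed

The usual defense of induction assumes that nature is regular. The result of [1] removes this assumption for a person who always faces the same problem. Theorem 1 extends it to a person whose bounded problems form any stationary stream. The problems need never repeat, and their law need not be known, ergodic or mixing. In this sense, regularity of our needs can take the place of regularity of nature.

More must be learned than frequencies, as the first example of Section I shows. For binary sequences and $S=1$, the proof identifies a sufficient addition: the forecaster's errors should contain no hidden periodicity, within any dyadic range of forecast values. This is condition (9) below.

### B. Limits of the interpretation

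Nature may know the whole list of problems, or the law of the stream, but the guarantee fails if it also knows the offset. The problems are not affected by earlier decisions, and randomization is still used. Finally, $q_t$ is defined by a fixed point involving a very large family of tests. The results therefore establish that a trustworthy probability exists, and leave its efficient computation open.

## V. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathbf 1_x$ be the indicator vector of $x$, and let $e_t=\mathbf 1_{x_t}-q_t$ be the forecasting error.

### A. Construction of the assignment

*1) The effect of the dither.* Define the mean response $\bar b_{A,t}(q)=\mathbb E\,b_A(t^\alpha q+u_t)$. Smoothing of this kind is also used in [9].

**Lemma 1.**

(a) *The map $\bar b_{A,t}$ is continuous.*

(b) *If $A$ and $A'$ are within Hausdorff distance $\eta$ in the maximum norm, then $\|\bar b_{A,t}(q)-\bar b_{A',t}(q)\|_\infty\le2(t^\alpha+K)\eta$.*

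(c) *For all $b\in A$, $\langle\bar b_{A,t}(q)-b,q\rangle\le Kt^{-\alpha}$.*

*Proof.* Let $H_A(p)=\min_{b\in A}\langle b,p\rangle$. As a function of the coordinate $p(x)$, it is concave and Lipschitz, and $b_A(p)(x)$ is a supergradient. Integrating over $u_t(x)$ gives

$$\bar b_{A,t}(q)(x)=\mathbb E\big[H_A(t^\alpha q+u^{1})-H_A(t^\alpha q+u^{0})\big],$$

where $u^i$ is $u_t$ with its $x$-th coordinate replaced by $i$. This proves (a). It also proves (b), because $|H_A(p)-H_{A'}(p)|\le\eta\|p\|_1$.

For (c), put $d=b_A(t^\alpha q+u_t)-b$. Optimality gives $\langle d,t^\alpha q+u_t\rangle\le0$, and $|\langle d,u_t\rangle|\le K$. ∎

*2) The choice of $q_t$.* A *test* $v$ of dimension $d$ is a rule which, given $t$ and the history $(q_i,x_i)_{i<t}$, specifies vectors $v_t(q,x)\in\mathbb R^d$ that are continuous in $q$. Its outcome after $n$ steps is

$$Y(v)=\sum_{t\le n}\sum_x e_t(x)\,v_t(q_t,x).$$

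Its matrix $V(v)$ is the $d\times nK$ matrix whose column $(t,x)$ is

$$\sqrt{\mathbf 1_{x_t}(x)+q_t(x)}\;v_t(q_t,x).$$

The $K$ columns with a given $t$ form *block* $t$. Both $Y$ and $V$ are linear in $v$.

The next lemma combines defensive forecasting [15], [16] with the method of Gaussian mixtures [17].

**Lemma 2.** *Consider a countable family of tests. Give each test a scale $\lambda>0$ and a weight $\pi>0$, with total weight at most $1$. There is a deterministic choice of $q_t$ such that, for every sequence, every $n$ and every test in the family,*

$$\|V(v)\|\le\lambda\quad\Longrightarrow\quad|Y(v)|^2\le8\|V(v)\|_F^2+16\lambda^2\log(1/\pi).\tag{4}$$

*Proof.* Fix a test, a time $t$, a distribution $q$ and a vector $a\in\mathbb R^d$. Put

$$\phi(x)=\langle a,v_t(q,x)\rangle,\qquad y(x)=\phi(x)-\mathbb E_q\phi,\qquad\sigma(x)=\phi(x)^2+\mathbb E_q\phi^2,$$

and let $f_t(q,x)=e^{y(x)-2\sigma(x)}$. Since $y^2\le2\sigma$ and $\mathbb E_qy^2\le\sigma$,

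$$f_t\le\exp\big(y-\tfrac12y^2-\tfrac12\mathbb E_qy^2\big)\le e^{1/2}.$$

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It follows that $\mathbb E_qf_t(q,\cdot)\le1$.

Let $W_t$ be the $\pi$-weighted sum, over the tests, of $\mathbb E_a\prod_{i\le t}f_i(q_i,x_i)$, where $a\sim\mathcal N(0,I/(4\lambda^2))$. Then $W_0\le1$. Suppose that $W_{t-1}\le1$, and let $F(q,x)$ be the value of $W_t$ when $q_t=q$ and $x_t=x$. By dominated convergence $F$ is continuous in $q$. Moreover $\mathbb E_qF(q,\cdot)\le1$.

Put $\psi_q(x)=(F(q,x)-1)_+$. By Brouwer's theorem, the map

$$q\mapsto\frac{q+\psi_q}{1+\sum_x\psi_q(x)}$$

has a fixed point, at which $\psi_q=q\sum_x\psi_q(x)$. If $\psi_q\ne0$, then $F(q,\cdot)>1$ on the support of $q$, which is impossible. Taking this fixed point as $q_t$ therefore gives $W_t\le1$ whatever $x_t$ is.

Finally, $\prod_{t\le n}f_t=\exp(\langle a,Y\rangle-2|V^\top a|^2)$. Evaluating the Gaussian integral gives

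$$\frac1\pi\ge\det\Big(I+\frac{VV^\top}{\lambda^2}\Big)^{-1/2}\exp\Big(\tfrac18Y^\top(\lambda^2I+VV^\top)^{-1}Y\Big).$$

When $\|V\|\le\lambda$, the right side is at least $\exp\big(|Y|^2/(16\lambda^2)-\|V\|_F^2/(2\lambda^2)\big)$. This is (4). ∎

For each $n\ge2$, three groups of tests are specified below. They vanish after time $n$, and each group has total weight at most $1/(3n^2)$. The distribution $q_t$ in (3) is obtained by applying Lemma 2 to all these tests together.

### B. Proof of Theorem 2

*1) Reduction to correlations.* We use the standard decomposition of [7]. Since $b(x_t)=\langle b,e_t\rangle+\langle b,q_t\rangle$, Lemma 1(c) gives, for every $b\in A$,

$$\bar b_{A,t}(q_t)(x_t)-b(x_t)\le\langle\bar b_{A,t}(q_t),e_t\rangle-\langle b,e_t\rangle+Kt^{-\alpha}.\tag{5}$$

Call $h$ a *predictor* if, given $x_1^{t-1}$, it specifies a vector $h(t,q)\in[0,1]^K$ that is continuous in $q$. Mean responses and references are predictors. For a list $\mathbf h=(h_1,\ldots,h_{2n})$ define

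$$\Phi(\mathbf h)^2=\frac1n\sum_{\tau=0}^{n-1}\Big(\sum_{t=1}^n\langle h_{t+\tau}(t,q_t),e_t\rangle\Big)^2 .$$

Always $\Phi\le n$. Changing all values of the predictors by at most $\eta$ changes $\Phi$ by at most $2n\eta$.

Let $\Phi_{\rm resp}$ and $\Phi_{\rm ref}$ be the values of $\Phi$ for the mean responses and for the references of the schedule. By (5),

$$\mathcal R_n\le\Phi_{\rm resp}+\Phi_{\rm ref}+K\sum_{t\le n}t^{-\alpha}.\tag{6}$$

*2) Summing over the offsets.* Testing each list separately would cost a factor of order $n$ in $\log(1/\pi)$. Instead we approximate a list by samples of increasing size. A small sample has too large a Frobenius norm to be used in (4). The following lemma, proved in the Appendix, removes the excess without looking ahead.

**Lemma 3.** *Let $\gamma>0$, let $L\ge1$ be an integer, and let $M=[M_1\cdots M_n]$ be a matrix with $n\le2^L$ blocks of columns. There are matrices $G_t$, depending only on $\gamma$, $L$ and $M_1,\ldots,M_{t-1}$, such that $\tilde M=[G_1M_1\cdots G_nM_n]$ has the following property. Every $V=[V_1\cdots V_n]$ with $\|M-V\|\le\gamma$ and $\max_t\|V_t\|\le\gamma$ satisfies*

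$$\|\tilde M-V\|\le4L\gamma,\qquad\|\tilde M\|_F\le3\|V\|_F .$$

**Lemma 4.** *Let $n\ge K$, let $\mathcal H$ be a finite set of predictors and let $\pi\in(0,1]$. There is a finite family of tests, of total weight at most $\pi$, for which (4) implies*

$$\Phi(\mathbf h)^2\le Cn\,(\log n)^5\log(n|\mathcal H|/\pi)\qquad\text{for all }\mathbf h\in\mathcal H^{2n}.$$

*Proof.* The tests have dimension $n$, with coordinates $\tau=0,\ldots,n-1$.

For $1\le s\le2n$ and $h\in\mathcal H$, define a *basic test* $v^{s,h}$. Its $\tau$-th coordinate at time $t\le n$ is $h(t,q)(x)$ if $t+\tau=s$, and $0$ otherwise. The rows of its matrix have disjoint supports and squared norm at most $2$. Hence $\|V(v^{s,h})\|\le\sqrt2$.

For a list $\mathbf h$, put $v^{\mathbf h}=\frac1{2n}\sum_sv^{s,h_s}$ and $V=V(v^{\mathbf h})$. Each pair $(\tau,t)$ belongs to exactly one $s$, so

$$\Phi(\mathbf h)^2=4n\,|Y(v^{\mathbf h})|^2,\qquad\|V_t\|_F^2\le\frac1{2n},\qquad\|V\|_F^2\le\frac12 .\tag{7}$$

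Let $L=\lceil\log_2n\rceil$ and $\gamma_j=6\sqrt{L2^{-j}}$. Define tests of levels $-1,\ldots,L+1$ as follows.

- Level $-1$ contains only the zero test.
- For $0\le j\le L$, take any average of $2^j$ basic tests, with repetitions allowed. Apply Lemma 3 to its matrix with $\gamma=\gamma_j$, and multiply its vectors at time $t$ by $G_t$. The result is again a test, because $G_t$ depends only on the history. These tests form level $j$.
- Level $L+1$ consists of all the tests $v^{\mathbf h}$.

Level $j\ge0$ has at most $(2n|\mathcal H|)^{2^j}$ members. Our family consists of all differences between a test of level $j$ and a test of level $j-1$, for $0\le j\le L+1$. Such a difference receives the scale and weight

$$\lambda_j=10L\gamma_j,\qquad\pi_j=\frac{\pi}{(L+2)(2n|\mathcal H|)^{2^{j+1}}}.$$

The total weight is at most $\pi$.

Now fix the sequence and the list $\mathbf h$, so that all matrices are fixed. For $d_1\times d_2$ matrices $B_i$ and independent random signs $\varepsilon_i$, we have [18, Theorem 4.1.1]

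$$\mathbb E\Big\|\sum_i\varepsilon_iB_i\Big\|\le\Big(2\log(d_1+d_2)\sum_i\|B_i\|^2\Big)^{1/2}.$$

Sample $2^j$ indices $s$ independently and uniformly, and let $M$ be the average of the corresponding matrices $V(v^{s,h_s})$. Then $\mathbb EM=V$, and symmetrization gives

$$\mathbb E\|M-V\|\le4\sqrt{2^{-j}\log(n+nK)}\le\gamma_j .$$

So some sample has $\|M-V\|\le\gamma_j$. By (7), also $\|V_t\|\le\gamma_j$ for $j\le L$. Lemma 3 therefore provides, for each $0\le j\le L$, a test $w_j$ of level $j$ with

$$\|V(w_j)-V\|\le4L\gamma_j,\qquad\|V(w_j)\|_F\le3/\sqrt2 .$$

Put $w_{-1}=0$ and $w_{L+1}=v^{\mathbf h}$. Each difference $w_j-w_{j-1}$ belongs to the family. Its matrix has operator norm at most $\lambda_j$ and Frobenius norm at most $5$. With $\Lambda=\log(n|\mathcal H|/\pi)$ we have $\log(1/\pi_j)\le C2^j\Lambda$, so (4) gives

$$|Y(w_j-w_{j-1})|^2\le CL^3\Lambda .$$

Adding the $L+2$ differences gives $|Y(v^{\mathbf h})|\le CL^{5/2}\sqrt\Lambda$. The lemma follows from (7). ∎

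*3) Parts 1 and 3.* For every $\alpha\in(0,1]$ we claim that

$$\Phi_{\rm resp}\le C\sqrt{nKN}\log^3n,\qquad\Phi_{\rm ref}\le C\sqrt{nKS}\log^3n,\tag{8}$$

where the first bound assumes at most $N$ strategies per problem. Each bound is trivial if one of its parameters $K,N,S$ exceeds $n$.

Consider loss vectors whose coordinates are multiples of $n^{-2}$. For each $N\le n$, form the class of mean responses of problems consisting of at most $N$ such vectors. It has at most $(n^2+1)^{KN}$ members. For each $S\le n$, form the class of $S$-state predictors with such outputs. It has at most $(n^2+1)^{KS}S^{KS}$ members.

The **first group of tests** consists of the families of Lemma 4 for these $2n$ classes, each with $\pi=1/(6n^3)$. It is empty if $n<K$. Rounding a schedule to the grid changes each predictor by $O(1/n)$, by Lemma 1(b), and hence changes $\Phi$ by $O(1)$. This proves (8).

Part 1 is trivial for $K>n$. Otherwise it follows from (6) and (8), since $K\sum_{t\le n}t^{-1}\le C\sqrt{nK}\log n$.

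For part 3, round each problem to the grid of spacing $1/\lceil n^{2\alpha}\rceil$. This leaves $N\le3^Kn^{2\alpha K}$ strategies. By Lemma 1(b), it changes $\Phi_{\rm resp}$ by at most $4n(n^\alpha+K)n^{-2\alpha}$. Therefore

$$\mathcal R_n\le C_K\big(n^{1-\alpha}+n^{1/2+\alpha K}+\sqrt{nS}\big)\log^3n .$$

The first two exponents agree at $\alpha=1/(2K+2)$.

*4) Part 2.* Let $\mathcal X=\{0,1\}$ and $\alpha=1$, and identify a distribution with the probability of $1$. For $q_t\le\frac12$, the derivative of $P_t$ in $u_t(1)$ is at least $1/(18t)$. The case $q_t\ge\frac12$ is symmetric. Thus $P_t$ has a density bounded by $18t$.

Let $\mathcal I_j$ be the partition of $[0,1)$ into $2^j$ dyadic intervals, and let $J=\lceil2\log_2n\rceil$. The **second group of tests**, used only when $K=2$ and $\alpha=1$, consists of

$$v_t(q,x)=x\,e^{i\omega t}\big(\Pr(P_t\in I\mid q_t=q)\big)_{I\in\mathcal I_j},$$

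for $0\le j\le J$ and $n^2$ equally spaced frequencies $\omega$. Complex vectors are regarded as real ones. These tests are continuous in $q$ because $P_t$ has no atoms. They receive equal weights and the scale $\sqrt{2n}$, which also bounds their Frobenius norms.

Put $r_{t,I}=(x_t-q_t)\Pr(P_t\in I)$. Then (4) gives

$$\sum_{I\in\mathcal I_j}\Big|\sum_{t\le n}r_{t,I}\,e^{i\omega t}\Big|^2\le Cn\log n .\tag{9}$$

This extends to all $\omega$, since the vector of inner sums is $n^2$-Lipschitz in $\omega$. By Parseval's identity and the Cauchy–Schwarz inequality, every finite real array $a_{s,I}$, $I\in\mathcal I_j$, then satisfies

$$\sum_\tau\Big(\sum_{t\le n}\sum_{I\in\mathcal I_j}a_{t+\tau,I}\,r_{t,I}\Big)^2\le Cn\log n\sum_{s,I}a_{s,I}^2 .\tag{10}$$

Let $D_s(p)=b_{A_s}(p)(1)-b_{A_s}(p)(0)$. This is a supergradient of a concave function of $p$, so it is nonincreasing, and its values lie in $[-1,1]$. Moreover,

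$$\langle\bar b_{A_s,t}(q_t),e_t\rangle=(x_t-q_t)\,\mathbb E D_s(P_t).$$

Rounding $P_t$ down to a multiple of $2^{-J}$ changes this expectation by at most $2\cdot18n\cdot2^{-J}\le36/n$.

After rounding, $D_s$ equals $\sum_{j\le J}\sum_{I\in\mathcal I_j}a_{s,I}\mathbf 1_I$. Here $a_{s,[0,1)}=D_s(0)$. For every other $I$, the coefficient is the value of $D_s$ at the left end of $I$ minus its value at the left end of the parent of $I$. Monotonicity gives $\sum_{I\in\mathcal I_j}|a_{s,I}|\le2$ for each $j$.

Applying (10) at each of the $J+1$ levels, with $s\le2n$, yields

$$\Phi_{\rm resp}\le C\sqrt n\log^{3/2}n .\tag{11}$$

Together with (6) and the second bound in (8), this proves the claim for general $S$. For $S=1$, inequality (10) with $j=0$ gives $\Phi_{\rm ref}\le C\sqrt{n\log n}$ directly. ∎

### C. Proof of Theorem 3

By (5), (8) and (11), it suffices to bound the average over $\tau<n$ of

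$$Z(\tau)=\sup_p\Big|\sum_{t\le n}\langle b_{A_{t+\tau}}(p),e_t\rangle\Big| .$$

*1) Two states.* We use the Rademacher–Menshov argument. The sum equals $\sum_t(x_t-q_t)D_{t+\tau}(p)$, and

$$D_s(p)=-1+\int_{-1}^1\mathbf 1\{D_s(p)>y\}\,dy .$$

Fix $y$. The sets $\{s\le2n:D_s(p)>y\}$ are nested as $p$ varies, so they are initial segments of one ordering of $\{1,\ldots,2n\}$. Each segment is a disjoint union of $O(\log n)$ dyadic blocks of this ordering, and each $s$ lies in $O(\log n)$ dyadic blocks.

Apply Cauchy–Schwarz to this decomposition, and then (10) with $j=0$ to every block. This gives

$$\sum_\tau\sup_p\Big(\sum_t(x_t-q_t)\mathbf 1\{D_{t+\tau}(p)>y\}\Big)^2\le C\log n\cdot n\log n\cdot n\log n .$$

The constant term $-1$ is also bounded by (10). Minkowski's inequality now gives $\frac1n\sum_{\tau<n}Z(\tau)^2\le Cn\log^3n$.

*2) General alphabet.* We may assume $K,N\le n$. The pairs $(t,\tau)$ are split in a way similar to the partition of Toeplitz matrices in [19].

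Let $m=\lceil\sqrt n\rceil$ and consider $m$ consecutive offsets. After renumbering the schedule they are $0,\ldots,m-1$. Choose distributions $p_\tau$ and signs $\varepsilon_\tau$ that attain $Z(\tau)$. For each residue $k$ modulo $m$ and each $t$, exactly one of these offsets satisfies $t+\tau\equiv k$. Using that offset, put $f^k_t=\varepsilon_\tau b_{A_{t+\tau}}(p_\tau)$. Then

$$\sum_{\tau<m}Z(\tau)=\sum_{k}\sum_{t\le n}\langle f^k_t,e_t\rangle .\tag{12}$$

The sequence $f^k$ involves at most $m+1$ problems and $m$ distributions. List the strategies of each problem in lexicographic order, with repetitions if there are fewer than $N$. The positions of the chosen strategies in these lists are determined by the signs of the expressions $\langle b-b',p_\tau\rangle$. These are at most $m(m+1)N^2$ quadratic polynomials in at most $3mKN$ variables.

By the Warren bound, including zero signs [20], $M$ quadratic polynomials in $d$ variables have at most $(CM)^d$ sign patterns. After the chosen loss vectors are rounded to multiples of $1/n$, there are thus at most $\exp(C\sqrt n\,KN\log n)$ possible sequences $f^k$, over all schedules.

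The **third group of tests** consists of these rounded sequences, regarded as the scalar tests $v_t(q,x)=f_t(x)$ with scale $\sqrt{2n}$. For each $N\le n$ they share the weight $1/(3n^3)$ equally. Rounding changes an inner sum in (12) by at most $2$. By (4), each inner sum is therefore at most $Cn^{3/4}\sqrt{KN\log n}$.

Dividing (12) by $m$, and covering $\{0,\ldots,n-1\}$ by at most $2n/m$ such groups of offsets, completes the proof. ∎

### D. Proof of Theorem 4

*1) The logarithm.* Let the $x_t$ be fair coins and put $\varepsilon_t=2x_t-1$. Let $\Delta$ be the expected number of wrong guesses given the sequence, minus $n/2$. It is a sum of martingale differences bounded by $\frac12$, so $\Pr(\Delta<-\sqrt n)\le\frac14$.

By the theorem of Salem and Zygmund [21], with probability tending to one,

$$F:=\max_\omega\Big|\sum_{t\le n}\varepsilon_te^{i\omega t}\Big|\ge c\sqrt{n\log n}.$$

Fix a sequence that satisfies this and $\Delta\ge-\sqrt n$, and fix a maximizing $\omega$.

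Draw a uniform phase $\varphi$. Given $\varphi$, choose the $s$-th reference to be the guess $1$ with probability $\frac12(1+\cos(\omega s+\varphi))$, and the guess $0$ otherwise. For suitable constants $\varphi_\tau$,

$$\mathbb E[R_n(\tau)\mid\varphi]=\Delta+\tfrac12F\cos(\varphi+\varphi_\tau).$$

The cosine is at least $\frac12$ with probability $\frac13$. By Jensen's inequality, $\mathbb E\mathcal R_n^2\ge\frac13(F/4-\sqrt n)_+^2$. Hence some schedule has $\mathcal R_n\ge c\sqrt{n\log n}$.

*2) The alphabet size.* Let $x_t$, $t\in\mathbb Z$, be independent and uniform. Independently, draw $m=\lfloor K/8\rfloor$ offsets $\tau_1,\ldots,\tau_m<n$ uniformly without replacement. Put $U_s=\{x_{s-\tau_1},\ldots,x_{s-\tau_m}\}$.

The problem $A_s$ has two strategies. The first always loses $\frac12$. The second, which is the reference, loses $0$ on $U_s$ and $1$ elsewhere. At offset $\tau_i$ the reference loses nothing, while the decision maker loses $\frac12$ whenever $P_t(U_{t+\tau_i})<\frac12$.

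The set $U_{t+\tau_i}$ consists of $x_t$ and the symbols $x_{t+\tau_i-\tau_l}$, $l\ne i$. We have $\mathbb EP_t(x_t)=1/K$. Given $\tau_i$, each of the other indices is uniform on a set of $n-1$ times. So $\mathbb EP_t(x_{t+\tau_i-\tau_l})$ is at most the expected largest empirical frequency among $n-1$ uniform symbols. This is at most

$$\frac1K+\sqrt{\frac{1-1/K}{n-1}}\le\frac2K .$$

Hence $\mathbb EP_t(U_{t+\tau_i})\le\frac14$, and Markov's inequality gives $\mathbb ER_n(\tau_i)\ge n/4$. It follows that $\mathbb E\mathcal R_n^2\ge mn/16\ge nK/256$.

*3) The number of strategies.* Problems with two strategies will force the forecasts to reveal the time. One large problem will then exploit this. A related memorization argument appears in the lower bounds of [9].

Use $3j$ of the states, labeled $(i,y)$ with $0\le i<j$ and $y\in\{0,1,2\}$. Define

$$\theta_i(t)=\frac14+\frac{\lfloor t/B^i\rfloor\bmod B}{2B},\qquad\kappa=\frac1{8jB^2},\qquad\eta=\frac\kappa{3K},\qquad\delta=\frac\eta{2^{13}K}.$$

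Let $p_t$ be the distribution under which $i$ is uniform and $y$ is binomial with parameters $(2,\theta_i(t))$. Draw the $x_t\sim p_t$ independently. Choose $c_K$ so that the hypothesis reads $\mathcal R_n\le\delta^{3/2}B^{-1/2}n$.

Fix a state $x=(i,y)$. Let $A_s$ consist of the constant loss $p_s(x)+\eta$ and the loss vector $\mathbf 1_x$, with the latter as reference. Consider the offsets

$$T=\{0\le\tau<n:\ \tau\bmod B^{i+1}\le\delta B^i\}.$$

Since $|T|\ge\delta n/B$, the hypothesis and Cauchy–Schwarz bound the average of $R_n(\tau)$ over $T$ by $\delta n$.

On the other hand, the expected regret at time $t$ is $p_{t+\tau}(x)+\eta-p_t(x)$ times the probability that the constant loss is chosen. For $\tau\in T$, we have $p_{t+\tau}(x)=p_t(x)$ for all but at most $\delta n$ times $t\le n$. Therefore

$$\eta\sum_{t\le n}\Pr\big(P_t(x)>p_t(x)+\eta\big)\le2\delta n .$$

The same bound holds for the event $P_t(x)<p_t(x)-\eta$. To see this, use the constant loss $p_s(x)-\eta$ and take it as the reference.

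Call $t$ *accurate* if $|P_t(x)-p_t(x)|\le\eta$ for all $3j$ states. The expected number of inaccurate times is at most $4K\delta n/\eta=2^{-11}n$. At an accurate time $\|P_t-p_t\|_1\le2K\eta$. The expected loss of any strategy under $P_t$ is then within $\kappa/3$ of its expected loss under $p_t$.

Now define the strategies $a_0\equiv\frac14+\kappa$ and, for $1\le t\le n$,

$$a_t(i,y)=\tfrac14+\theta_i(t)^2-\theta_i(t)\,y+\mathbf 1\{y=2\},$$

with $a_t=\frac14$ on the unused states. All values lie in $[0,1]$, and for $1\le t,t'\le n$,

$$\langle a_{t'},p_t\rangle=\frac14+\frac1j\sum_i\big(\theta_i(t)-\theta_i(t')\big)^2 .$$

This equals $\frac14$ for $t'=t$, and is at least $\frac14+2\kappa$ otherwise.

Write $x_t=(i_t,y_t)$. Take the constant schedule with problem $A=\{a_0\}\cup\{a_t:y_t=0\}$ and reference $a_0$. At an accurate time the response is $a_t$ if $y_t=0$, and $a_0$ otherwise. In the first case the regret is $\theta_{i_t}(t)^2-\kappa\ge\frac1{32}$.

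The regret at time $t$ is thus at least $\frac1{32}\mathbf 1\{y_t=0\}-2\cdot\mathbf 1\{t\text{ is inaccurate}\}$. Since $\Pr(y_t=0)\ge\frac1{16}$, the expected total regret is at least $2^{-9}n-2^{-10}n=n/1024$. Some sequence attains this value, and for a constant schedule $\mathcal R_n=R_n(0)_+$. ∎

### E. Proof of Theorem 1

Let $Q_n$ denote $R_n(0)$ or $R^*_n(0)$, according to the claim being proved. By (2) and Theorems 2 and 3, in each case $\mathbb E(Q_n)_+=O(n^{1-\delta})$ for some $\delta>0$.

Take an integer $m>1/\delta$ and put $n_i=i^m$. Then $\sum_i\mathbb E(Q_{n_i})_+/n_i<\infty$, so $(Q_{n_i})_+/n_i\to0$ almost surely. Since $|Q_{n+1}-Q_n|\le1$ and $n_{i+1}/n_i\to1$, it follows that $\limsup Q_n/n\le0$ almost surely.

Given the schedule, the realized regret differs from $Q_n$ by a sum of $n$ bounded, centered variables. They are independent because $q_t$ does not depend on the dither. By the strong law of large numbers, their sum is $o(n)$ almost surely. ∎

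## Appendix: Proof of Lemma 3

Pad $M$ and $V$ with zero blocks so that $n=2^L$. For each dyadic interval $I$ of times, define a residual matrix $Z_I$ recursively. Put $Z_{\{t\}}=M_t$. If $I$ has left half $I'$ and right half $I''$, put

$$Z_I=\big[\,Z_{I'}\quad(\mathrm{Id}-\Pi)Z_{I''}\,\big].$$

Here $\Pi$ is the orthogonal projection onto the span of the left singular vectors of $Z_{I'}$ with singular value greater than $\rho=(1+\sqrt L)\gamma$.

Let $Z$ be the residual of the whole interval, and put $\tilde M=M-Z$. Block $t$ of $Z$ is $M_t$ multiplied by projections that depend only on earlier blocks. Hence $\tilde M$ has the required form.

Let $E=M-V$, so that $\|E\|\le\gamma$ and $\|M_t\|\le2\gamma$. Write $E_I$ for the blocks of $E$ in $I$.

*Operator norm.* The matrix

$$Z_IZ_I^\top=Z_{I'}Z_{I'}^\top+(\mathrm{Id}-\Pi)Z_{I''}Z_{I''}^\top(\mathrm{Id}-\Pi)$$

is block diagonal with respect to $\Pi$. Therefore

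$$\|Z_I\|^2\le\max\big(\|Z_{I'}\|^2,\ \rho^2+\|Z_{I''}\|^2\big).$$

After $L$ levels, $\|Z\|^2\le4\gamma^2+L\rho^2\le8L^2\gamma^2$. Thus $\|\tilde M-V\|=\|E-Z\|\le4L\gamma$.

*Frobenius norm.* Put $W_I=Z_I-E_I$, so that $W_{\{t\}}=V_t$. Let $r$ be the rank of $\Pi$. Then

$$\|W_{I'}\|_F\ge\|\Pi Z_{I'}\|_F-\|\Pi E_{I'}\|_F\ge(\rho-\gamma)\sqrt r=\gamma\sqrt{Lr}.$$

The right half of $W_I$ is $(\mathrm{Id}-\Pi)W_{I''}-\Pi E_{I''}$. Its two terms are orthogonal, so its squared Frobenius norm is at most $\|W_{I''}\|_F^2+\gamma^2r$. Consequently

$$\|W_I\|_F^2\le(1+1/L)\big(\|W_{I'}\|_F^2+\|W_{I''}\|_F^2\big).$$

After $L$ levels, $\|Z-E\|_F^2\le e\|V\|_F^2$. Since $\tilde M=V-(Z-E)$, we obtain $\|\tilde M\|_F\le(1+\sqrt e)\|V\|_F\le3\|V\|_F$. ∎
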